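# Sharp Bounds for Learning from Separated Populations under Time-Reversible Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with classifiers whose training and testing examples are the $m$ leaves of a complete binary phylogenetic tree. For general evolutionary processes, correctness on one half of the tree gives no vanishing error guarantee on the other half. We show that time-reversibility alone removes this obstruction, with no assumption on mixing or on the number of states. The worst-case probability that a hypothesis is correct on the whole training half and wrong on a given test leaf is $m^{-\alpha+o(1)}$, for an explicit constant $\alpha\approx0.5127$. For $M$ arbitrarily placed training leaves, the worst-case probability vanishes if and only if $\log M/\sqrt{\log m}\to\infty$. Finite hypothesis classes thus become learnable across separated populations, but parities on $d$ bits need $2^{\Omega(d/\log d)}$ examples.

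## 1 Introduction

Genomes of related organisms are not independent samples. Kuželka et al. [2016] modeled them as the leaves of a binary tree along which a Markov process runs, and showed that generalization depends on the positions of the training and testing leaves. When the two sets descend from different children of the root, there is a process under which, with probability at least $1/4$, a fixed hypothesis is correct on every training leaf and wrong on every test leaf. They concluded that this situation calls for further assumptions on the process.

Rapid mixing would be such an assumption, but it would remove the long memory that makes phylogenetic data special. The usual assumption in phylogenetics is *time-reversibility* [Felsenstein, 1981; Tavaré, 1986], which allows ancestry to be remembered for arbitrarily long. Is reversibility enough for generalizing from one population to a separated one? If so, at what rate?

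**Example 1.** *A bacterium divides, and its two daughter cells found two colonies that never meet. A rule predicting antibiotic resistance from the genome turns out to be correct for every cell of the first colony. All we know about the mutation process is that it is reversible and in equilibrium. Sites may interact arbitrarily, and the experiment may be far shorter than the mixing time. We would like to know whether the rule can be trusted on the second colony.*

We show that reversibility is enough, and we determine the exponent of the rate. The rate is polynomial in the number of leaves, but slower than the rate $1/m$ of iid data. We also give a bound that holds for every placement of the training leaves, and show that it is tight up to constants in the exponent. Finally, we show that the familiar logarithmic dependence on the size of the hypothesis class is lost, for every learning algorithm.

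## 2 Preliminaries

We work with the complete binary tree of depth $n$, which has $m=2^n$ leaves. The *height* of a node is its distance from the leaves below it. We write $\log$ for the binary logarithm and $H$ for the binary entropy function.

Let $\pi$ be a probability distribution on a countable set $\mathcal X$. We write $\pi(f)=\sum_x\pi(x)f(x)$, $\langle f,g\rangle=\pi(fg)$ and $\|f\|_r=\pi(|f|^r)^{1/r}$. A transition function $p(y|x)$ acts on functions by $Pf(x)=\sum_yp(y|x)f(y)$. It is *reversible* with respect to $\pi$ if
$$\pi(x)p(y|x)=\pi(y)p(x|y)\quad\text{for all }x,y.$$
In that case $\pi$ is stationary and $P$ is a self-adjoint contraction of $L^2(\pi)$. In particular, for $f\ge0$,
$$\langle f,P^{2i}f\rangle=\|P^if\|_2^2\ \text{ is non-increasing in $i$ and at least }\pi(f)^2.\tag{1}$$

## 3 Reversible Evolutionary Tree Model

In the model of Kuželka et al. [2016], every node $w$ carries an instance $X_w\in\mathcal X$. The root is drawn from $\pi$, and the children of a node in state $x$ are drawn independently from $p(\cdot|x)$. We call the model *reversible* if $p$ is reversible with respect to $\pi$. The states along any path in the tree then form a stationary Markov chain, even if the path first ascends and then descends.

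A *dataset configuration* $A$ divides the leaves into a train set $Tr(A)$ and a test set $Te(A)$, both nonempty. We write $M=|Tr(A)|$. In the *separated configuration* $A_{sep}$, the left half of the leaves is the train set.

**Learning in the reversible model.** Instances are labeled by an unknown concept $c:\mathcal X\to\{0,1\}$. A hypothesis $h$ is *consistent* if it agrees with $c$ on all train-set leaves. We study the worst-case *failure probability*
$$\delta(A)=\sup\ \Pr[\,h\text{ is consistent and }h(X_t)\ne c(X_t)\,].$$
The supremum is over all reversible models, all fixed $h$ and $c$, and all $t\in Te(A)$. The model may depend on $n$. By Markov's inequality,
$$\Pr[\,h\text{ is consistent and makes at least $k$ test errors}\,]\le\delta(A)\,|Te(A)|/k .$$

**Example 2.** *Stationarity alone does not help. Let $\mathcal X=\{0,1\}^n$ with $\pi$ uniform, and let each step delete the first bit and append a fair random bit. The first bit of a leaf is the bit drawn by its ancestor at depth one. If $h$ errs exactly when the first bit is $1$, then with probability $1/4$ it is correct on the whole left half and wrong on the whole right half.*

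## 4 Upper Bounds

The first bound uses only the number of training leaves.

**Theorem 1.** *For every dataset configuration $A$ with $M$ train-set leaves,*
$$\delta(A)\le7\exp\left(-\frac{(\log M)^2}{100\log m}\right).$$

When a constant fraction of the leaves is used for training, this bound is polynomial in $m$, with a poor exponent. Our main result gives the correct exponent. For $0<\beta<1/2$ let
$$J(\beta)=\beta-H(\beta)+\log\left(2^{\beta/(1-2\beta)}+2^{-\beta/(1-2\beta)}\right),\qquad\alpha=\inf_\beta J(\beta).$$
The infimum is attained at $\beta\approx0.219$, and $\alpha\approx0.5127$.

**Theorem 2.** *Fix $\theta\in(0,1)$. Uniformly over dataset configurations with $M\ge\theta m$, as $m\to\infty$,*
$$\delta(A)\le m^{-\alpha+o(1)}.$$

**Example 3.** *In the separated configuration, consider the event that $h$ is consistent and errs on at least one percent of the test set. For general models, its worst-case probability lies between $1/4$ and $1/2$ for every $m$ [Kuželka et al., 2016]. For reversible models it is $O(m^{-0.51})$.*

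The idea of the proof is as follows. A single lineage of a reversible process spends some of its steps moving backwards. So if the test lineage has a fair chance of reaching an instance on which $h$ errs, there must be a shorter, less probable route to such an instance. The training population grows exponentially and finds that route. The exponent $\alpha$ comes from the exact trade-off between the length of a route and its probability.

## 5 Lower Bounds

Both upper bounds are matched by simple random walks and birth–death chains.

**Theorem 3.** *There is an absolute constant $C$ such that, if the train set consists of the $M\le m/2$ left-most leaves, then*
$$\delta(A)\ge\frac1C\exp\left(-\frac{C(\log M)^2}{\log m}\right).$$

By Theorems 1 and 3, the failure probability vanishes for all placements of $M$ training leaves if and only if $\log M/\sqrt{\log m}\to\infty$.

**Theorem 4.** *As $m\to\infty$, $\ \delta(A_{sep})\ge m^{-\alpha-o(1)}$.*

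Hence $\delta(A_{sep})=m^{-\alpha+o(1)}$, and no configuration with a constant fraction of training leaves has a worse exponent.

**Example 4.** *The model behind Theorem 4 has a wild type, a rare enabling mutation, and then a sequence of mildly favored mutations ending in the only instance on which $h$ errs. The test lineage happens to acquire the enabling mutation at once. The training population must first grow for about $0.44n$ generations before it finds this mutation, and by then too few generations remain.*

## 6 Bounds on Expected Error

Let $\mathcal H$ be a finite hypothesis class containing $c$. By the union bound, any algorithm returning a consistent hypothesis from $\mathcal H$ has expected test error rate at most $|\mathcal H|\,\delta(A)$. Since $\alpha>1/2$, there is an absolute constant $m_0$ such that
$$m\ge\max\{m_0,(|\mathcal H|/\varepsilon)^2\}$$
leaves suffice for expected error rate $\varepsilon$ in the separated configuration.

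For iid data, $|\mathcal H|$ can be replaced by $\log|\mathcal H|$. Here no algorithm achieves anything close to that.

**Theorem 5.** *For every $n\ge2$ there are $d=O(n\log n)$ and a reversible model on a subset of $\{0,1\}^d$ with the following property. In the separated configuration, every learning algorithm has expected test error rate at least $0.45$ for some parity concept. This holds even if the algorithm knows the model and the instances at all nodes.*

**Example 5.** *Parities on $d$ bits can be learned to constant accuracy from $O(d)$ iid examples. From a separated population under reversible evolution, $2^{O(d)}$ examples suffice and $2^{\Omega(d/\log d)}$ are necessary. Up to a logarithmic factor, it is the number of generations that has to match the VC dimension.*

## 7 Related Work

The closest work is that of Kuželka et al. [2016], from which we take the model, the dataset configurations and the focus on a fixed consistent hypothesis. Their upper bounds use automorphisms of the rooted tree and hold for all processes, so they cannot decay for separated populations. Concentration inequalities for Markov trees [Kontorovich, 2012] depend on contraction coefficients, which we leave unrestricted. Aldous and Vazirani [1990] study learning along a single random walk, where the learner sees every stage. Yang et al. [2026] show, in a deterministic setting, that the train/test partition can by itself prevent generalization. We know of no earlier generalization bound for separated populations that is uniform over reversible processes.

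Tree-indexed Markov chains were studied by Benjamini and Peres [1994]. Their recurrence is governed by a spectral radius [Gantert and Müller, 2006], and Hermon [2019] relates hitting and intersection times of reversible branching random walks to spectral quantities. These results are stated in terms of parameters of the chain, whereas our bounds involve none.

Our proofs borrow several tools. Theorem 1 uses the Chebyshev expansion behind the bound of Varopoulos [1985] and Carne [1985]. It also uses a simple comparison between walks of different lengths, and much deeper comparisons of this kind are due to Sağlam [2018]. Lemma 7 follows the method of exponential weights of Davies [1987]. We tune the weights with the exponentially weighted forecaster [Cesa-Bianchi and Lugosi, 2006]. The construction for Theorem 5 uses the classical leading-coefficient argument for free products of matrices over polynomial rings.

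## 8 Conclusions

Time-reversibility suffices for generalization between separated populations. We determined the exponent of the failure probability for a fixed hypothesis, and the number of training leaves beyond which every placement generalizes. The bounds are asymptotic, and we have not optimized constants.

For hypothesis classes, two questions remain open. The first is the factor $\log d$ in Example 5. The second is whether finite VC dimension suffices for learning an infinite class under an unknown reversible process. Theorem 5 shows that the sample size would have to be nearly exponential in the dimension.

## A Proofs of Theorems

For the upper bounds we may assume that $\mathcal X$ is finite and $\pi>0$. Indeed, restricting to a finite set and rejecting moves that leave it gives a reversible model, and the law of the tree converges as the set grows.

Let $F=\{x:h(x)\ne c(x)\}$. For $f:\mathcal X\to[0,1]$ define
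$$\Phi f=1-(1-Pf)^2 .$$
The map $\Phi$ is monotone, and $\Phi f\ge Pf$. The function $g_k=\Phi^k1_F$ gives the probability that a node of height $k$ in a given state has a leaf in $F$ below it. We write $S_N$ for a sum of $N$ independent uniform signs.

**Lemma 6.** *Let $0\le k\le n$, $\eta>0$ and $G=\{g_k\le\eta\}$. For every test leaf $t$,*
$$\Pr[h\text{ is consistent},\,X_t\in F]\le2\max_N\langle1_G,P^N1_F\rangle+\exp(-\eta M2^{-k-1}),$$
*where the maximum is over $k\le N\le2n-k$ with $N\equiv k\pmod 2$.*

*Proof.* For a node $w$ of height $k$, let $M_w$ be the number of train-set leaves below it. Condition on the states of all these nodes, which makes their subtrees independent. If some leaf below $w$ is in $F$, choose one such leaf uniformly. By symmetry its position is uniform. So some train-set leaf below $w$ is in $F$ with probability at least $M_w2^{-k}g_k(X_w)$.

Let $W=M^{-1}\sum_wM_w1_G(X_w)$. If $W<1/2$, then $h$ is consistent with conditional probability at most $\exp(-\eta M2^{-k-1})$. Moreover,
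$$\Pr[W\ge\tfrac12,\,X_t\in F]\le2\mathbf E[W1_F(X_t)]=2\sum_w\frac{M_w}M\langle1_G,P^{\operatorname{dist}(w,t)}1_F\rangle .$$
Each distance equals $2j-k$, where $j\in[k,n]$ is the height of the last common ancestor of $w$ and $t$. □

*Proof of Theorem 1.* Let $L=\log M$. Take $k=\lfloor L/5\rfloor$ and $\eta=M^{-3/5}$ in Lemma 6, and put $a_i=\langle1_G,P^i1_F\rangle$. Since $P^k1_F\le g_k$, we have $a_k\le\eta$.

Let $0\le i\le k$ with $i\equiv k\pmod2$. The function $f=1_GP^i1_F$ satisfies $f\le1_G$ and $f\le P^i1_F$. By (1), $a_k\ge\langle f,P^{k-i}f\rangle\ge a_i^2$, so $a_i\le\sqrt\eta$.

Let $C_i$ be the Chebyshev polynomials of the first kind. The identity of Carne [1985] states that $P^N=\mathbf E\,C_{|S_N|}(P)$. Each $C_i(P)$ is a contraction of $L^2(\pi)$. The monomials of $C_i$ have the parity of $i$, and the absolute values of its coefficients sum to at most $(1+\sqrt2)^i$. For $N$ as in Lemma 6, Hoeffding's inequality therefore gives
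$$a_N\le(1+\sqrt2)^k\sqrt\eta+\Pr[|S_N|\ge k+1]\le e^{-L/100}+2e^{-L^2/(100n)}.$$
The last term in Lemma 6 is at most $\exp(-M^{1/5}/2)\le e^{-L/100}$. Since $L\le n$, the theorem follows. □

**Constants for Theorem 2.** For $0<v<1$ let $u(v)=\frac{\ln2}2(\frac1v-1)$, and consider the equation
$$\operatorname{artanh}v=\frac{\ln2}2\left(1+\frac{\tanh u(v)}{v^2}\right).$$
The left side increases and the right side decreases. The two sides are approximately $0.633$ and $0.640$ at $v=0.56$, and $0.648$ and $0.619$ at $v=0.57$. So there is a unique root $v_*\in(0.56,0.57)$. Put
$$u_*=u(v_*),\qquad\tau=\frac{\tanh u_*}{v_*},\qquad\nu=\frac{1+\tau}2,\qquad r=\frac1{1-\nu},\qquad\Lambda=\sup_{u\in\mathbb R}\frac{\cosh(\tau u+\nu\ln2)}{\cosh u}.$$
The bounds on $v_*$ give $0.448<\tau<0.475$. Hence $\nu\ln2>1/2$, and taking $u=0$ gives $\Lambda>9/8$. Also $\Lambda\le2^\nu<2$.

Let $\xi=\operatorname{artanh}v_*$. The equation says that $\xi=\frac{\ln2}2(1+\tau/v_*)=\tau u_*+\nu\ln2$. Thus $u_*$ is a critical point of the logarithm of the ratio defining $\Lambda$. At every critical point the second derivative of this logarithm is $\tau^2-1<0$. So $u_*$ is the global maximum and $\Lambda=\cosh\xi/\cosh u_*$.

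For $\beta_*=(1-v_*)/2$ we have $H(\beta_*)\ln2=\ln(2\cosh\xi)-v_*\xi$ and $\beta_*\ln2/(1-2\beta_*)=u_*$. It follows that
$$J(\beta_*)=\beta_*+\frac{v_*\xi}{\ln2}-\log\Lambda=\nu-\log\Lambda.\tag{2}$$

The next lemma says that a single lineage rarely passes between two sets unless there is a short and probable route between them.

**Lemma 7.** *Let $0<\gamma<1$, let $\lambda=2^{1/\gamma-1}$, and let $T\ge2$ be even. Let $B,B'\subseteq\mathcal X$, and suppose that $\sum_{s\ge0\text{ even}}\lambda^{-s}P^s1_B\le\zeta$ on $B'$. Then for all $f\ge0$,*
$$\|1_{B'}P^T(1_Bf)\|_r\le e(T+1)\,\Lambda^T\zeta^{\gamma\nu}\|f\|_r .$$

*Proof.* Add to the state a uniform bit that flips at every step, and place $B$, $B'$ and $f$ on the side where the bit is $0$. The chain remains reversible, the claim is unchanged, and now $P^s1_B=0$ on $B'$ for odd $s$.

For $\zeta'>0$ let $\psi=\zeta'+\sum_{s\ge0}\lambda^{-s}P^s1_B$. Then $P\psi\le\lambda\psi$ everywhere, $\psi\ge1$ on $B$, and $\psi\le\zeta+\zeta'$ on $B'$. Put $b=\gamma\nu$ and $Rf=\psi^{-b}P(\psi^bf)$. On $B'$ we have $P^T(1_Bf)\le(\zeta+\zeta')^bR^Tf$. As $\zeta'$ is arbitrary, it suffices to prove $\|R^Tf\|_r\le e(T+1)\Lambda^T\|f\|_r$.

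We will show that
$$\langle U^{r-1},RU\rangle\le\Lambda\|U\|_r^r\quad\text{for all }U\ge0.\tag{3}$$
Given (3), put $\Lambda'=(1+1/T)\Lambda$ and $U=\sum_{i=0}^T(R/\Lambda')^if$. Then $U\le f+RU/\Lambda'$. Pairing with $U^{r-1}$ and using Hölder's inequality and (3) gives $\|U\|_r\le(T+1)\|f\|_r$. Since $R^Tf\le e\Lambda^TU$, the lemma follows.

To prove (3), assume by continuity and scaling that $U>0$ and $\|U\|_r=1$. On pairs $(x,y)$ define
$$\omega=\pi(x)p(y|x)(U(x)U(y))^{r/2},\qquad u=\frac r2\ln\frac{U(x)}{U(y)},\qquad z=u+\ln\frac{\psi(y)}{\psi(x)}.$$
By reversibility $\omega$ is symmetric, while $u$ and $z$ are antisymmetric. Hence
$$\sum\omega\cosh u=\sum\omega e^u=1,\qquad\sum\omega\cosh z=\sum\omega e^z=\pi(U^rP\psi/\psi)\le\lambda .$$
With $a=|\tau-b|$, we also have
$$\langle U^{r-1},RU\rangle=\sum\omega e^{(\tau-b)u+bz}\le\sum\omega\cosh(a|u|+b|z|).$$
Note that $a+b\le1$, because $b\le\nu$.

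The map $(\cosh u,\cosh z)\mapsto\cosh(au+bz)$, for $u,z\ge0$, is non-decreasing in both arguments. It is also concave. Indeed, along a line in the interior of its domain we have $u''=-u'^2\coth u$ and $z''=-z'^2\coth z$, so its second derivative is
$$\cosh(au+bz)(au'+bz')^2-\sinh(au+bz)(au'^2\coth u+bz'^2\coth z).$$
This is non-positive by the Cauchy–Schwarz inequality and the bound $a\tanh u+b\tanh z\le\tanh(au+bz)$, which holds by concavity of $\tanh$ on $[0,\infty)$.

Define $u_0,z_0\ge0$ by $\cosh u_0=1/\sum\omega$ and $\cosh z_0=\lambda\cosh u_0$. Jensen's inequality yields
$$\langle U^{r-1},RU\rangle\le\frac{\cosh(au_0+bz_0)}{\cosh u_0}.$$
We bound this ratio in two cases.

(i) Suppose $b\le\tau$, so that $a+b=\tau$. Since $e^{z_0}\le2\lambda\cosh u_0\le2^{1/\gamma}e^{u_0}$, we have $au_0+bz_0\le\tau u_0+\nu\ln2$. So the ratio is at most $\Lambda$.

(ii) Suppose $b>\tau$, and put $\chi=a+b=1-2(\nu-b)$. Here $\gamma>\tau/\nu>1/2$, so $\lambda-1\le1/\gamma-1$ and $b(\lambda-1)\le\nu-b$. The inequality $\cosh(\chi y)\le1-\chi^2+\chi^2\cosh y$ and the convexity of $\cosh$ give
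$$\cosh(au_0+bz_0)\le1-\chi^2+\chi(a+b\lambda)\cosh u_0\le\big(1+\chi b(\lambda-1)\big)\cosh u_0 .$$
So the ratio is at most $1+(1-2(\nu-b))(\nu-b)\le9/8<\Lambda$. □

We turn to the growth of the training population. For $f:\mathcal X\to[0,1]$, an integer $s\ge0$ and $0<\kappa\le1$ with $\kappa s2^s\le1$, we have
$$\Phi^s(\kappa f)\ge\kappa2^{s-1}P^sf.\tag{4}$$
This is trivial for $s=0$. Otherwise $2y-y^2\ge(2-1/s)y$ on $[0,1/s]$, so induction gives $\Phi^i(\kappa f)\ge\kappa(2-1/s)^iP^if$ for $i\le s$. Finally, $(2-1/s)^s\ge2^{s-1}$.

The next lemma says that a population can return to its starting set while losing almost none of its growth.

**Lemma 8.** *Let $n\ge25$, let $0\le d\le n$ be even, and let $f:\mathcal X\to[0,1]$ be nonzero. There is an $x$ with $f(x)>0$ and*
$$\Phi^df(x)\ge2^{-8\sqrt n}\min\{1,2^d\pi(f)\}.$$

*Proof.* Put $s=\lceil\sqrt n\rceil$, $Q=P^s$, $\lambda=2^{s-1}\ge16$ and $\kappa=4^{-s}$. By (4), $\Phi^s(\kappa f)\ge\kappa\lambda Qf$ for every $[0,1]$-valued $f$. Fix $0\le i<s$. We prove the following claim, for all such $f$, by induction on $l$:

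*If $0<\theta\le1/(16\lambda)$ and $\mu:=\pi(f)\ge\theta(16/\lambda^2)^l$, then $\Phi^{2ls+2i}(\kappa f)\ge\kappa\theta$ at some point of the support of $f$.*

For $l=0$, (1) gives $\langle f,P^{2i}f\rangle\ge\theta\mu$, and the claim follows because $\Phi^{2i}(\kappa f)\ge\kappa P^{2i}f$. For $l\ge1$, let $V=\{Qf\ge1/\lambda\}$. There are two cases.

(i) Suppose $\langle1_V,Qf\rangle\le\mu/2$. Then $f'=\lambda1_{V^c}Qf$ is $[0,1]$-valued, $\pi(f')\ge\lambda\mu/2$, and $\Phi^s(\kappa f)\ge\kappa f'$. Let $\theta'=4\theta/\lambda$ and
$$Y=\{\Phi^{2(l-1)s+2i}(\kappa f')\ge\kappa\theta'\}.$$
The induction hypothesis for $f'1_{Y^c}$ and the monotonicity of $\Phi$ imply
$$\pi(f'1_{Y^c})<\theta'(16/\lambda^2)^{l-1}\le\lambda\mu/4 .$$
Thus $\langle f,Q1_Y\rangle=\langle Qf,1_Y\rangle\ge\mu/4$, and $Q1_Y(x)\ge1/4$ for some $x$ in the support of $f$. At this point,
$$\Phi^{2ls+2i}(\kappa f)(x)\ge\Phi^s(\kappa\theta'1_Y)(x)\ge\kappa\lambda\theta'/4=\kappa\theta .$$

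(ii) Suppose $\langle1_V,Qf\rangle>\mu/2$. Choose $B\subseteq\operatorname{supp}f$ and $B'\subseteq V$ maximizing
$$\langle f1_B,Q1_{B'}\rangle-\tfrac14\pi(f1_B)-\tfrac14\pi(1_{B'}Qf).$$
This expression is positive for the full sets, so $B$ and $B'$ are nonempty. Deleting a point cannot increase it. Therefore $Q1_{B'}\ge1/4$ on $B$, and $Q(f1_B)\ge Qf/4\ge1/(4\lambda)$ on $B'$. It follows that
$$\Phi^{2s}(\kappa f1_B)\ge\Phi^s(\kappa1_{B'}/4)\ge\kappa1_B\ge\kappa f1_B .$$
Iterating gives $\Phi^{2ls}(\kappa f)\ge\kappa1_B$. By (1), $\langle1_B,P^{2i}1_B\rangle\ge\langle1_B,Q^21_B\rangle\ge\pi(B)/(16\lambda)$. So $P^{2i}1_B\ge\theta$ somewhere on $B$, which proves the claim.

Now write $d=2ls+2i$ with $0\le i<s$, and take $\theta=\min\{2^{-s-3},2^{2ls-6l}\pi(f)\}$. Then $\kappa\theta\ge2^{-4s-6l}\min\{1,2^d\pi(f)\}$ and $4s+6l\le8\sqrt n$. Since $\Phi^df\ge\Phi^d(\kappa f)$, the lemma follows. □

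To combine Lemmas 7 and 8 we use the following case of Theorem 2.2 of Cesa-Bianchi and Lugosi [2006]. In each of $K$ rounds, $K+1$ experts propose real numbers and a forecaster chooses a convex combination of them. An affine payoff function is then revealed, taking values in $[0,W]$ on the proposals. There is a deterministic forecaster whose total payoff is always at least that of the best expert minus $W\sqrt{(K/2)\ln(K+1)}$. As the forecaster is deterministic, the payoff functions may depend on its choices.

**Lemma 9.** *Fix $0<\varepsilon<1/6$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $k$ and $N$ be even, with $n/2\le k\le n$ and $k\le N\le2n$. Then $G=\{g_k\le2^{-\varepsilon n}\}$ satisfies*
$$\rho:=\langle1_G,P^N1_F\rangle\le\Lambda^N2^{4\varepsilon n-\nu k}.$$

*Proof.* Assume $\rho>0$. Fix $K=K(\varepsilon)$ so that $6/K\le\varepsilon^2$ and $3\sqrt{\ln(K+1)/(2K)}\le\varepsilon^2$. Put $T=3n/K$ and $W=T/\varepsilon$. Then $W\le\varepsilon n/2$, and the forecaster falls short of the best expert by at most $\varepsilon n$.

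Write $N=T_1+\dots+T_K$ with positive even $T_j\le T$. Let $Z_j$ be the state of a stationary chain at time $T_1+\dots+T_j$. By reversibility, $\rho=\Pr[Z_0\in F,\,Z_K\in G]$.

*Step 1: choosing a route.* Starting from $B_0=F$, we construct sets $B_j$ such that
$$\Pr[Z_0\in B_0,\dots,Z_j\in B_j,\ Z_K\in G]\ge\rho n^{-2j}.\tag{5}$$
In round $j$, expert $i\in\{0,\dots,K\}$ proposes $\varepsilon$ if $j\le i$ and $1-\varepsilon$ otherwise. The forecaster chooses $\gamma_j\in[\varepsilon,1-\varepsilon]$. Define the cost of reaching $B_{j-1}$ from $x$ in $s$ steps by
$$\ell(s,x)=\lceil-\log P^s1_{B_{j-1}}(x)\rceil\in\{0,1,\dots,\infty\}.$$
We classify the states as follows.

- If $\ell(T_j,x)>2n$, then $x$ is *remote*.
- If $T<\ell(T_j,x)\le2n$, then $x$ is *steep*. It receives the pair $(s,\ell)=(T_j,\ell(T_j,x))$ and the score $\sigma=\ell$.
- Otherwise $x$ is *flat*. It receives a pair $(s,\ell)=(s,\ell(s,x))$ minimizing the score $\sigma=(1-\gamma_j)s+\gamma_j\ell$ over even $s\ge0$. Comparing with $s=T_j$ shows that $\sigma\le T$, so $s,\ell\le W$.

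Group the states by kind and pair. There are at most $n^2$ groups, so some group $B_j$ satisfies (5). If it is the remote group, then $\rho n^{-2j}\le\langle1_{B_j},P^{T_j}1_{B_{j-1}}\rangle\le4^{-n}$ and the lemma holds.

Otherwise, denote the pair and score of $B_j$ by $(s_j,\ell_j)$ and $\sigma_j$. Reveal the payoff function $\gamma\mapsto(1-\gamma)s_j+\gamma\ell_j$ if $B_j$ is flat, and the zero function if it is steep. In both cases $s_j\le W$ is even and
$$P^{s_j}1_{B_{j-1}}\ge2^{-\ell_j}\quad\text{on }B_j.\tag{6}$$

After $K$ rounds, let
$$\Sigma=\sum_j\sigma_j,\qquad E=\max_{0\le i\le K}\Big(\sum_{j\le i}s_j+\sum_{j>i}\ell_j\Big).$$
In a flat round the forecaster earns $\sigma_j$, while expert $i$ earns at least $(1-\varepsilon)s_j$ if $j\le i$ and at least $(1-\varepsilon)\ell_j$ if $j>i$. In a steep round $\sigma_j=\max\{s_j,\ell_j\}$. Hence
$$\Sigma\ge(1-\varepsilon)E-\varepsilon n.\tag{7}$$

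*Step 2: the test lineage.* We claim that for $f\ge0$,
$$\|1_{B_j}P^{T_j}(1_{B_{j-1}}f)\|_r\le n^3\Lambda^{T_j}2^{-\nu\sigma_j}\|f\|_r.\tag{8}$$
If $B_j$ is steep, this follows from Hölder's inequality $P^{T_j}(1_{B_{j-1}}f)\le(P^{T_j}1_{B_{j-1}})^\nu(P^{T_j}f^r)^{1/r}$ and stationarity.

If $B_j$ is flat, put $\lambda=2^{1/\gamma_j-1}\ge2^\varepsilon$. By minimality of the score, $\lambda^{-s}P^s1_{B_{j-1}}\le2\cdot2^{-\sigma_j/\gamma_j}$ on $B_j$ for every even $s$. The terms with $s>n$ sum to at most $\lambda^{-n}/(\lambda-1)$. Also $\lambda^{-n}\le2^{-\sigma_j/\gamma_j}$, because $(1-\gamma_j)n\ge\varepsilon n\ge\sigma_j$. So Lemma 7 applies with $\zeta=2n\,2^{-\sigma_j/\gamma_j}$ and gives (8).

Let $B=B_K\cap G$, which is nonempty by (5). For $j=K$, the probability in (5) is obtained by applying the $K$ operators in (8) successively to $1_F$ and pairing the result with $1_B$. Hölder's inequality gives
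$$\rho\le n^{5K}\Lambda^N\big(\pi(B)2^{-\Sigma}\big)^\nu.\tag{9}$$

*Step 3: the training population.* We show that
$$\pi(B)2^{-E}\le2^{\varepsilon n-k}.\tag{10}$$
Let $s=\sum_js_j$. Since $E\ge s$, we may assume $s\le k$. Put $\kappa=2^{-\varepsilon n/2}/n$, $D_0=0$ and $D_j=\max\{0,D_{j-1}+\ell_j-s_j\}$, so that $D_K=E-s$. By (4), (6) and induction on $j$,
$$g_{s_1+\dots+s_j}\ge\kappa2^{-D_j-j}1_{B_j}.$$
Apply Lemma 8 to $f=\kappa2^{s-E-K}1_B\le g_s$ with $d=k-s$. It gives an $x\in B\subseteq G$ such that
$$2^{-\varepsilon n}\ge g_k(x)\ge2^{-8\sqrt n}\min\{1,\kappa2^{k-E-K}\pi(B)\}.$$
For large $n$ the minimum must be less than $1$, and (10) follows.

By (7) and (10), $\pi(B)2^{-\Sigma}\le2^{\varepsilon n}(\pi(B)2^{-E})^{1-\varepsilon}\le2^{3\varepsilon n-k}$. Substituting this into (9) finishes the proof. □

*Proof of Theorem 2.* Fix $0<\varepsilon<1/6$. Apply Lemma 6 with $\eta=2^{-\varepsilon n}$ and an even $k\in[(1-3\varepsilon)n,(1-2\varepsilon)n]$. Then $N\le(1+3\varepsilon)n$. Lemma 9, the bound $\Lambda<2$ and (2) give, for large $n$,
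$$\delta(A)\le2\cdot2^{-J(\beta_*)n+10\varepsilon n}+\exp(-\theta2^{\varepsilon n-1}).$$
Since $J(\beta_*)\ge\alpha$ and $\varepsilon$ is arbitrary, the theorem follows. □

In the next two proofs we take $c=0$ and $h=1_F$, and $t$ is the right-most leaf.

*Proof of Theorem 3.* Let $k=\lceil\log M\rceil$ and $s=\max\{k,\lceil\sqrt n\rceil\}$. It suffices to show $\delta(A)\ge e^{-9s^2/n}/24$.

If $s>n/3$, take iid instances with $\pi(F)=1/(2M)$. The failure probability is at least $1/(4M)\ge e^{-3s^2/n}/4$.

Otherwise, take the simple random walk on the cycle $\mathbb Z_{6s}$, with $F=\{2s,\dots,4s\}$. The train set lies below a node $w$ of height $k$, whose distance from $t$ is $N=2n-k\ge3s$. With probability $1/6$ we have $X_w\in\{0,\dots,s-1\}$. In that case no train-set leaf is in $F$, while $X_t\in F$ with probability at least $\Pr[2s\le S_N\le3s]$. For $|j|\le N$ of the parity of $N$, Stirling's formula gives $\Pr[S_N=j]\ge(2N)^{-1/2}e^{-j^2/N}$. There are at least $s/2$ such $j$ in $[2s,3s]$, so the last probability is at least $e^{-9s^2/n}/4$. □

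*Proof of Theorem 4.* Fix $0<\beta<1/2$ and let $n$ be large. Put
$$y=\frac\beta{1-2\beta},\qquad q=\frac{2^{-y}}{2^y+2^{-y}},\qquad b=\lceil\beta n\rceil,\qquad D=n-2b,\qquad\eta=\frac{4^{-b}}8 .$$
Consider the stationary random walk on the weighted path $\{0,\dots,D\}$ with a loop of weight $1$ at $0$ and weight $\eta4^{yi}$ on the edge $\{i,i+1\}$. It is reversible. It leaves $0$ with probability $\eta/(1+\eta)$, and at interior states it steps down with probability $q$. Since $yD\le b$, the non-loop weights are at most $1/8$, so $\pi(0)\ge1/n$. Let $F=\{D\}$.

Condition on the root being in state $0$. The left half has fewer than $2\cdot4^b$ nodes at depths $1,\dots,2b+1$. With probability at least $3/4$ they are all in state $0$, and then every train-set leaf is in a state at most $D-1$.

The lineage of $t$ is conditionally independent of this event. Consider the paths from $0$ to $D$ in $n$ steps that stay in the interior between their endpoints. Each has $b$ down-steps and probability at least $\frac\eta2(1-q)^{n-b}q^b$.

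There are at least $2^{nH(\beta)-o(n)}$ such paths. To see this, begin and end with $s=\lceil\sqrt n\rceil$ up-steps. Draw the remaining $n'=n-2s$ steps independently, each being down with probability $b/n'$. Exactly $b$ of them are down with probability at least $1/(n'+1)$. By the gambler's ruin bound, some initial or final segment of these steps has sum at most $-s$ with probability at most $2(b/(n'-b))^s=o(1/n)$. So at least half of the $\binom{n'}b$ arrangements give admissible paths.

Altogether,
$$\delta(A_{sep})\ge2^{-o(n)}\big(2^{H(\beta)}4^{-\beta}(1-q)^{1-\beta}q^\beta\big)^n=2^{-J(\beta)n-o(n)}.$$
Since $\beta$ is arbitrary, the theorem follows. Comparison with the proof of Theorem 2 also shows that $\alpha=J(\beta_*)$. □

*Proof of Theorem 5.* Let $q$ be a power of two with $10n\le q<20n$. The $2\times2$ matrices over $\mathbb F_q[z]/(z^{n+2})$ form an $\mathbb F_2$-vector space of dimension $d=4(n+2)\log q$. Let $\mathcal X$ consist of the invertible ones, with $\pi$ uniform. For $a\in\mathbb F_q$ put
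$$N_a=(1,a)^{\mathsf T}(a,1),\qquad R_a=I+zN_a .$$
Then $N_aN_b=(a+b)(1,a)^{\mathsf T}(b,1)$, so $R_a^2=I$ in characteristic two. A child of $x$ is $xR_a$ with $a$ uniform. This transition function is symmetric, so the model is reversible.

Let $x$ be the state of the left child of the root. Let $V$ be the subspace of matrices whose entries have degree at most $n-1$. All training instances lie in the subspace $xV$.

A test instance has the form $xR_{a_0}\cdots R_{a_n}$ with independent uniform $a_i$. The coefficient of $z^{n+1}$ in $R_{a_0}\cdots R_{a_n}$ is $N_{a_0}\cdots N_{a_n}$. It is nonzero whenever consecutive $a_i$ differ, which happens with probability at least $1-n/q\ge0.9$. Since $x$ is invertible, the test instance then lies outside $xV$.

Choose $c$ uniformly among the $\mathbb F_2$-linear functionals, independently of the tree. Given all instances and all training labels, the label of an instance outside $xV$ is a uniform bit. So any algorithm errs on each test leaf with probability at least $0.45$. Hence some fixed $c$ gives expected test error rate at least $0.45$. □
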